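\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\CC}{\mathsf{CC}_G}
\newcommand{\MCPC}{\textsf{MCPC}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{An edge-counting perspective on relative centrality:\\ A short proof of the N-Rank theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degree centrality can rank one core of a graph entirely above another. Mukherjee and Zhang [arXiv, 2024] proposed N-Rank to remove this bias. They showed that in a block model with expected out-degree $k=\omega(\log n)$, it gives a score of $1-o(1)$ to almost every vertex of every core. Their proof estimates the in-degree and the out-degree of each vertex from both sides.

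We give a shorter proof that bounds only the \emph{average} score of a core. It rests on one edge-counting inequality, valid in every directed graph, and quotes nothing beyond the inequalities of Markov and Chebyshev. The same proof works whenever $k\to\infty$ and allows unequal blocks. We also show that the gap between cores and peripheries must be assumed across communities, as it is in the original proof.
\end{abstract}

\section{Introduction}

Many networks split into communities, and many have a dense core surrounded by a sparse periphery~\cite{BE,RPFM}. When both structures are present, each community has its own core, and a ranking of the vertices should place all of these cores near the top. A global measure such as the degree need not do so, because some cores attract more edges than others.

Mukherjee and Zhang~\cite{MZ24,MZ25} modeled this situation by the \emph{multi-core-periphery with communities} (\MCPC) structure. Their algorithm, N-Rank, divides the in-degree of a vertex by an average of in-degrees in its neighborhood. Their main theorem~\cite[Theorem 2.6]{MZ24} says that in a random block model this brings almost all core vertices close to the highest possible score, whichever core they belong to. This paper gives a simpler proof of that theorem.

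\subsection{Contributions}

\begin{enumerate}
\item We prove the theorem by bounding the total score of a core with two edge counts.
\item The same proof weakens the hypotheses, in particular from $k=\omega(\log n)$ to $k\to\infty$.
\item We determine which of two forms of the \MCPC{} definition the theorem requires.
\end{enumerate}

We discuss these in turn and then relate them to earlier work.

\textbf{1. Averaging over a core.} Scores never exceed $1$, so it is enough to show that their average over a core is $1-o(1)$. Fix a threshold $\tau$ slightly above the expected in-degree of the core. A vertex that sees no in-degree above $\tau$ scores at least its own in-degree divided by $\tau$. This bound is \emph{linear}, so its sum is an edge count, and no individual degree has to be bounded from below. The vertices that do see a larger in-degree are paid for by counting the edges into vertices above the threshold.

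\textbf{2. Weaker hypotheses.} The argument tolerates vertices of unusually large in-degree, provided they receive $o(n)$ edges in total. It therefore needs no union bound over the vertices, which is where the logarithm came from. It also applies to any bounded number of blocks of linear size.

\textbf{3. The form of the gap condition.} Definition 2.2 of~\cite{MZ24} compares each core with its own periphery. The proof of the theorem~\cite[Appendix A.2]{MZ24} takes the hypothesis to compare each core with every periphery. We use the second form. Proposition~\ref{prop:gap} shows that the theorem would be false under the first.

\textbf{Comparison with existing work.} The proof in~\cite[Appendix A]{MZ24} applies the relative-entropy Chernoff bound to the out-degree of each vertex, block by block, and again to each in-degree (Lemmas A.2--A.4). It then bounds every core in-degree from below (Fact A.5) and expresses every in-degree through the concentration of its block (Lemma A.6). Finally, it turns the hypothesis on inter-core edges into a bound on the block probabilities and returns to the sampled graph by one more tail estimate. In our proof the only estimate at a single vertex is one moment bound, and the hypothesis on inter-core edges is used as it stands.

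We keep two ideas from~\cite{MZ24}: concentration is a ratio of incoming to outgoing edges, and vertices with an edge to another core can be given up. Bounding an upper tail by a factorial moment is classical; see Schmidt, Siegel and Srinivasan~\cite{SSS}. Our addition is the averaging inequality of Lemma~\ref{lem:count} and the argument built on it. The later work~\cite{MBZ} analyzes a different ranking algorithm in a geometric model, and we know of no other approach to the N-Rank theorem. All comparisons and numbering refer to the arXiv paper~\cite{MZ24}, not to its conference version~\cite{MZ25}.

\section{Ranking the cores of an \MCPC{} graph}

Let $G(V,E)$ be a directed graph on $n$ vertices, and write $E(S,T)$ for the number of edges from $S$ to $T$. The set $V$ is partitioned into communities $V_\ell$, and each $V_\ell$ into a \emph{core} $V_{\ell,1}$ and a \emph{periphery} $V_{\ell,0}$. We call the cores and peripheries \emph{blocks}. The notions in this section come from~\cite{MZ24}.

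\begin{definition}[Concentration and \MCPC{} structure]
\label{def:mcpc}
The concentration of $S\subseteq V$ is
\[
\CC(S)=\frac{E(\bar S,S)-E(S,\bar S)}{E(S,V)}=\frac{E(V,S)}{E(S,V)}-1 .
\]
The graph has an $(\alpha,\beta)$-\MCPC{} structure if

i) $E(V_\ell,V_\ell)\ge E(V_\ell,\bar V_\ell)$ for every $\ell$;

ii) $\CC(V_{\ell,1})\ge \CC(V_{\ell',0})+\alpha$ for all $\ell,\ell'$;

iii) $\dfrac{E(V_{\ell,1},V_{\ell',1})}{E(V_{\ell,1},V)}\le\beta\,\dfrac{E(V_\ell,V_{\ell'})}{E(V_\ell,V)}$ for all $\ell\ne\ell'$.
\end{definition}

We will not need i). From iii) we use only that
\begin{equation}
\label{eq:intercore}
E(C,C')\le\beta\,E(C,V)\qquad\text{for distinct cores } C,C'.
\end{equation}

\subsection{The random graph model}

\begin{definition}[\MCPC-block model]
Let $\mathbb P$ be a row-stochastic matrix indexed by the blocks. For all blocks $B,B'$ and all $u\in B$, $v\in B'$, the edge $u\to v$ is present with probability $k\,\mathbb P[B,B']/|B'|$, independently of all other edges.
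\end{definition}

\textbf{Parameters.} Both $k$ and $\mathbb P$ may depend on $n$, as long as the edge probabilities are at most $1$. We assume that every block has at least $n/L$ vertices, for a constant $L$. In particular, there are at most $L$ blocks. The setting of~\cite{MZ24} is four blocks of size $n/4$, so $L=4$. The lower bounds on entries of $\mathbb P$ assumed in~\cite[Appendix A]{MZ24} are not needed here.

\subsection{The guarantee for N-Rank}

\begin{definition}[$1$-step N-Rank]
Let $F(v)$ be the in-degree of $v$. Let $S_v$ consist of $v$ and its out-neighbors $u$ with $F(u)>F(v)$. The score of $v$ is
\[
\hat F(v)=\frac{F(v)}{\frac1{|S_v|}\sum_{u\in S_v}F(u)}\in[0,1],
\]
where $0/0$ is read as $0$, the least favorable choice.
\end{definition}

\begin{theorem}[N-Rank scores every core near $1$]
\label{thm:main}
Let $k\to\infty$, let $\alpha>0$ be a constant, and let $\beta=o(1/k)$. There is $\delta=O(k^{-1/3}+\beta k)=o(1)$ such that a graph $G$ from the \MCPC-block model satisfies the following with probability $1-o(1)$. If $G$ has an $(\alpha,\beta)$-\MCPC{} structure with respect to the blocks, then for every core $C$,
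\[
\frac1{|C|}\sum_{v\in C}\hat F(v)\ge1-\delta ,
\]
and at least a $1-\sqrt\delta$ fraction of the vertices $v\in C$ have $1-\sqrt\delta\le\hat F(v)\le1$.
\end{theorem}

The case of four equal blocks and $k=\omega(\log n)$ is~\cite[Theorem 2.6]{MZ24}. The complete proof is in Appendix~\ref{app:proof}. The next statement, proved in Appendix~\ref{app:more}, explains the form of condition ii).

\begin{proposition}[A gap within each community is not enough]
\label{prop:gap}
Let $k=\omega(\log n)$ and $k\le n/4$. There is a fixed matrix $\mathbb P$ on four equal blocks such that the following holds with probability $1-o(1)$. Conditions i) and iii) hold with $\beta=0$, and condition ii) holds for $\ell=\ell'$ with $\alpha=1/5$, but $\hat F(v)\le 3/4+o(1)$ for every $v\in V_{0,1}$.
\end{proposition}

\section{Conclusion}

The guarantee for N-Rank follows from counting the edges into a core and the edges into vertices of large in-degree. The proof also covers the extensions to unequal blocks (of linear size) and to $k\ge2\log n$ that are mentioned in the conclusion of~\cite{MZ24}. We end with two questions.

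\begin{enumerate}
\item The experiments in~\cite{MZ24} also use walk counts as the initial score, and they iterate the normalization. Can these variants be analyzed by averaging?
\item We charge a whole unit of score to each inter-core edge, which is why we need $\beta=o(1/k)$. Under what conditions on the model does $\beta=o(1)$ suffice?
\end{enumerate}

\appendix

\section{Edge counts and scores in the \MCPC-block model}
\label{app:proof}

\paragraph{Preliminary estimates.}
Every vertex has expected out-degree $k$. The vertices of a block $B$ share an expected in-degree $\mu_B$, and $\mu_B\le kn/|B|\le Lk$. Put $r=\lceil k^{2/3}\rceil$. Call $u\in B$ an \emph{outlier} if $F(u)>\mu_B+2r$, and let $W$ be the number of edges that end at outliers. We take $n$ large throughout.

\begin{lemma}[Typical edge counts]
\label{lem:typical}
With probability $1-o(1)$,

a) $E(B,V)/|B|$ is within $r$ of $k$, and $E(V,B)/|B|$ is within $r$ of $\mu_B$, for every block $B$;

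b) $W\le n/k$.
\end{lemma}

\begin{proof}
a) Each of these at most $2L$ edge counts is a sum of independent indicators. Its variance is at most its mean, and so at most $kn$. By Chebyshev's inequality, it is further than $r|B|$ from its mean with probability at most $kn/(r|B|)^2=O(1/n)$.\footnote{As in the calculations of~\cite{MZ24}, the model allows loops. Forbidding them moves the mean of $E(B,V)/|B|$ by at most $1$. One then applies Chebyshev's inequality with $r-1$, and nothing else changes.}

b) Fix $u\in B$, and write $X=F(u)$ and $\mu=\mu_B$. The product $X(X-1)\cdots(X-r)$ counts ordered $(r+1)$-tuples of distinct edges into $u$, so by independence its expectation is at most $\mu^{r+1}$. If $u$ is an outlier, this product is at least $X(\mu+r)^r$. Hence
\[
\Ex\big[X\cdot\mathbf 1\{u\text{ is an outlier}\}\big]
\le\mu\Big(\frac{\mu}{\mu+r}\Big)^{r}
\le Lk\Big(1+\frac r{Lk}\Big)^{-r}
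\le Lk\,2^{-r^2/(Lk)},
\]
where the last step uses $1+x\ge2^x$ on $[0,1]$. Summing over $u$ and applying Markov's inequality gives
\begin{equation}
\label{eq:W}
\Pr(W>n/k)\le Lk^2\,2^{-r^2/(Lk)} .
\end{equation}
This tends to $0$ because $r^2/k\ge k^{1/3}$.
\end{proof}

\subsection{The total score of a set}

\begin{lemma}[Averaging inequality]
\label{lem:count}
In any directed graph, let $C\subseteq V$, $\tau>0$ and $H=\{u:F(u)>\tau\}$. Then
\[
\sum_{v\in C}\hat F(v)\ \ge\ \frac{E(V,C\setminus H)}{\tau}-E(C,H).
\]
\end{lemma}

\begin{proof}
Every $v\in C\setminus H$ satisfies $\hat F(v)\ge F(v)/\tau-E(\{v\},H)$. Indeed, if $v$ has no edge to $H$, then all in-degrees in $S_v$ are at most $\tau$. If it has one, the right side is at most $0$. Now sum over $C\setminus H$ and use $\hat F\ge0$ on $C\cap H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $G$ satisfies a) and b) of Lemma~\ref{lem:typical} and has an $(\alpha,\beta)$-\MCPC{} structure. Fix a core $C$.

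By a), every block has $\CC(B)=\mu_B/k-1+o(1)$. Condition ii) therefore gives $\mu_C\ge\mu_P+\alpha k/2$ for every periphery $P$, and in particular $\mu_C\ge\alpha k/2$.

Apply Lemma~\ref{lem:count} with $\tau=\mu_C+2r$. Since $\mu_C\ge\mu_P$ for every periphery, each vertex of $H$ is an outlier or lies in another core. So a) and~\eqref{eq:intercore} give
\[
E(V,C\setminus H)\ge(\mu_C-r)|C|-W,
\qquad
E(C,H)\le W+L\beta(k+r)|C| .
\]
As $\tau\ge1$, and $W/|C|\le L/k$ by b), we obtain
\[
\frac1{|C|}\sum_{v\in C}\hat F(v)
\ \ge\ \frac{\mu_C-r}{\mu_C+2r}-\frac{2L}{k}-L\beta(k+r)
\ \ge\ 1-\delta,
\]
where
\[
\delta=\frac{6r}{\alpha k}+\frac{2L}{k}+L\beta(k+r)=O(k^{-1/3}+\beta k).
\]
The numbers $1-\hat F(v)$ are nonnegative and average at most $\delta$ over $C$. Hence at most a $\sqrt\delta$ fraction of them exceed $\sqrt\delta$. \qed

\section{More on the statement of the theorem}
\label{app:more}

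Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}. Here we do use the Chernoff bound, in the following form~\cite[Theorems 2.1 and 2.8]{JLR}: if $X$ is a sum of independent indicators and $s>0$, then
\begin{equation}
\label{eq:chernoff}
\Pr(|X-\Ex X|\ge s)\le2\exp\Big(-\frac{s^2}{2(\Ex X+s/3)}\Big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:gap}}

Take the following matrix $\mathbb P$. Since the blocks are equal, its column sums are the values $\mu_B/k$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & $V_{0,1}$ & $V_{0,0}$ & $V_{1,0}$ & $V_{1,1}$\\
\midrule
$V_{0,1}$ & $1/2$ & $0$ & $1/2$ & $0$\\
$V_{0,0}$ & $1/4$ & $1/2$ & $1/4$ & $0$\\
$V_{1,0}$ & $0$ & $0$ & $1/2$ & $1/2$\\
$V_{1,1}$ & $0$ & $0$ & $0$ & $1$\\
\midrule
$\mu_B/k$ & $3/4$ & $1/2$ & $5/4$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
Every block sends a constant fraction of its edges to the core of its own community, so the additional assumption on $\mathbb P$ in~\cite[Appendix A]{MZ24} is also met.

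Apply~\eqref{eq:chernoff} with $s=k^{2/3}(\log n)^{1/3}=o(k)$ and take a union bound. With probability $1-o(1)$, the in-degree of every vertex, and its number of out-neighbors in each block, are within $o(k)$ of their means.

On this event, $V_0$ keeps a $5/8+o(1)$ fraction of its edges and $V_1$ keeps all of its edges, which gives i). No edge joins the two cores, which gives iii). Within each community the concentration of the core exceeds that of the periphery by $1/4+o(1)>1/5$.

Now let $v\in V_{0,1}$, so that $F(v)=(3/4+o(1))k$. The set $S_v$ has at most $(1+o(1))k$ elements, all of in-degree at least $F(v)$. It contains $(1/2+o(1))k$ vertices of $V_{1,0}$, each of in-degree $F(v)+(1/2+o(1))k$. The average in-degree in $S_v$ is therefore at least $(1-o(1))k$, and $\hat F(v)\le3/4+o(1)$. \qed

\medskip
The proof of Theorem~\ref{thm:main} uses ii) only for the core $C$ under consideration. So if ii) is assumed only for $\ell=\ell'$, the conclusion still holds for the core of largest concentration.

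\subsection{The failure probability}

Theorem 2.6 of~\cite{MZ24} does not specify a failure probability, but the lemmas leading to it have polynomially small ones. For $k=\omega(\log n)$, our proof gives $n^{-\omega(1)}$ after two changes. First, take $r=\lceil k^{2/3}(\log n)^{1/3}\rceil$. This is still $o(k)$, so $\delta=o(1)$. Now $r^2/k=\omega(\log n)$ and $k\le n$, so the bound~\eqref{eq:W} is $n^{-\omega(1)}$. Second, in Lemma~\ref{lem:typical}\,a), use~\eqref{eq:chernoff} with $s=r|B|$ in place of Chebyshev's inequality. That part then fails with probability $e^{-\Omega(n)}$.

\end{document}
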